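\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Exp}{\mathcal{E}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\Reach}{\mathtt{Reach}(\top)}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Aff}{Aff}

\begin{document}
\title{Tight Bounds on Action Sets in\\ Stochastic Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Action Sets in Stochastic Reachability Games}
\institute{}
\maketitle

\begin{abstract}
In a concurrent stochastic reachability game with finitely many states and finitely many Min actions, Max has a memoryless strategy that is optimal wherever an optimal strategy exists. We determine how far this theorem of Kiefer, Mayr, Shirmohammadi and Totzke can be improved with respect to the action sets.

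First, let Min's actions range over a bounded set $B\subseteq\R^k$, with transition probabilities affine in her action. We characterize the sets~$B$ for which the theorem holds in all finite-state games. A convex body with the origin in its interior qualifies if and only if all faces of its polar are exposed. So a disc qualifies and a half-disc does not. Every set that does not qualify yields a four-state game in which Max can play optimally, but not with a step counter and finite memory.

Second, let Min have at most $m\ge2$ actions per state. Mixing $m$ actions at a time suffices for $\eps$-optimality. We show that optimal strategies, where they exist, need to mix exactly $2m-2$ actions in the worst case on finite state spaces, and exactly $2m-1$ on countable ones.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
In a concurrent stochastic game two players, Max and Min, repeatedly choose actions at the same time, and each pair of actions determines the distribution of the next state~\cite{Shapley,Everett}. Under a \emph{reachability objective}, Max wants a target state to be visited with high probability, and Min wants the opposite.

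Max may lack an optimal strategy even if all state and action sets are finite. The standard example is the snowball game~\cite{Everett,KumarShiau}. It is therefore natural to ask how simple an optimal strategy can be when there is one. Bordais, Bouyer and Le Roux~\cite[Theorem~28]{BBL} showed that in finite games it needs no memory. Kiefer, Mayr, Shirmohammadi and Totzke~\cite[Theorem~9]{KMST} extended this to countable action sets for Max. They proved that every game with finitely many states and finitely many Min actions has the following property.
\begin{itemize}
\item[$(*)$] For each $\eps>0$, a single memoryless Max strategy is $\eps$-optimal everywhere and optimal wherever an optimal strategy exists.
\end{itemize}

This leaves a question about the actions of each player. For Min, \cite[Example~10]{KMST} gives one infinite action set that breaks~$(*)$. The finite case is explained there by the fact that Min's \emph{gifts}, the value increases caused by her mistakes, cannot be arbitrarily small. Which infinite action sets are harmless? For Max, the strategy constructed in~\cite{KMST} may mix infinitely many actions. How many does he need? In a matrix game in which Min has $m$ actions, $m$ are enough~\cite{ShapleySnow}.

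\paragraph{Our contribution.}
We answer both questions by lower bounds with matching upper bounds.

For the first question we view Min's action sets as bounded subsets of Euclidean space on which the transition probabilities are affine. Every finite-state game in~\cite{KMST} can be presented in this way. Call such a set \emph{benign} if, for nonnegative affine functions $g,r$ on it, $r$ is bounded by a multiple of~$g$ whenever $r$ vanishes at all zeros of~$g$. We show that $(*)$ holds in all finite-state games with benign Min action sets. Conversely, \emph{every} set that is not benign breaks $(*)$ in some four-state game, even if Max may use a step counter and finite private memory (Theorem~\ref{thm:min}).

For convex bodies, being benign means that all faces of the polar are exposed (Proposition~\ref{prop:polar}). Euclidean balls and the sets of density matrices are benign, although they allow arbitrarily small gifts. A half-disc is not benign. Neither is an arc of a parabola, so $(*)$ can fail when Min picks a number from a compact interval and the transition probabilities are quadratic in it.

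For the second question, the \emph{width} of a strategy is the largest number of actions that it mixes in one round. If Min has at most $m\ge2$ actions per state, then the width that Max needs in the worst case is as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & \ finite state space\ \ & \ countable state space\ \\ \hline
$\eps$-optimal & $m$ & $m$\\
optimal, where possible\ \ & $2m-2$ (Theorem~\ref{thm:finite}) & $2m-1$ (Theorem~\ref{thm:countable})
\end{tabular}
\end{center}
The first row is a routine consequence of the bound for matrix games. The second row shows that exact optimality almost doubles the requirement. Its lower bounds hold against strategies with arbitrary memory. The upper bound $2m-2$ is achieved by a memoryless strategy as in~$(*)$, and it extends to the bound $2d$ for benign sets of dimension $d\ge1$.

\section{Preliminaries}

All probability distributions in this paper have countable support. We write $\dist(X)$ for the set of distributions on~$X$, $\supp\alpha$ for the support of~$\alpha$, and $\sca{\alpha}{v}=\sum_x\alpha(x)v(x)$.

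For $B\subseteq\R^k$, let $\dim B$ be the dimension of its affine hull, with $\dim\emptyset=-1$. The restrictions to~$B$ of affine functions form a vector space $\Aff(B)$ of dimension $\dim B+1$. Inequalities between such functions are meant pointwise on~$B$. The zero set of $f\in\Aff(B)$ is $Z(f)=\{b\in B\mid f(b)=0\}$.

\subsection*{Stochastic Games}

A game has a countable set $S$ of states, including two absorbing states $\top$ and~$\bot$. At a state~$s$, Max has a nonempty countable action set $A(s)$ and Min has a nonempty action set~$B(s)$. If they choose $a$ and~$b$, the next state is drawn from $p(s,a,b)\in\dist(S)$. For a \emph{mixed action} $\alpha\in\dist(A(s))$ we put $p(s,\alpha,b)=\sum_a\alpha(a)p(s,a,b)$.

We always assume that $B(s)$ is a bounded subset of some~$\R^k$ and that all functions $b\mapsto p(s,a,b)(t)$ are in $\Aff(B(s))$. Then so is $b\mapsto\sca{p(s,\alpha,b)}{v}$ for every bounded~$v$. The assumption is no restriction if $B(s)$ is finite: identify its elements with unit vectors, so that $\dim B(s)=|B(s)|-1$. Nor is it a restriction if $S$ and $A(s)$ are finite: identify $b$ with the vector of its transition probabilities. In~\cite{KMST} one of $A(s)$ and $B(s)$ is always finite, so all finite-state games considered there are covered.

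\subsection*{Strategies and Probability Measures}

A \emph{history} lists the past states, the past actions of both players, and the current state. A \emph{strategy} maps each history to a mixed action. It is \emph{memoryless} if it depends only on the current state. Its \emph{width} is the supremum of the support sizes of its mixed actions.

A strategy with a \emph{step counter and finite private memory} has finitely many modes, which the opponent does not see. Its mixed action depends on the stage, the state and the mode. The next mode is drawn from a distribution that may also depend on both actions and on the next state.

A start state~$s$ and strategies $\sigma$ for Max and $\pi$ for Min give positive probability to only countably many histories. They define a measure $\Prob_{s,\sigma,\pi}$ on plays, with expectation $\Exp_{s,\sigma,\pi}$; we often omit the subscripts. The state at stage $n\ge0$ is denoted by~$X_n$, and $\Reach$ is the event that $X_n=\top$ for some~$n$.

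\subsection*{Value and Optimality}

The strategy $\sigma$ \emph{guarantees} $\inf_\pi\Prob_{s,\sigma,\pi}(\Reach)$ from~$s$. The supremum of these guarantees is the \emph{value} $\val(s)$.\footnote{By the minimax theorem, Min's choices in the proof of Lemma~\ref{lem:value} can be replaced by mixed actions that do not depend on~$\sigma$. So the upper value is the same. We do not use this.} A strategy is \emph{$\eps$-optimal} from~$s$ if it guarantees at least $\val(s)-\eps$, and \emph{optimal} if it guarantees $\val(s)$. Let $S_0$ be the set of states from which Max has an optimal strategy, and let $S_1=S\setminus S_0$. The state $\top$ and all states of value~$0$ belong to~$S_0$.

For $v:S\to[0,1]$ define
\[
\Phi v(s)\ =\ \sup_{\alpha\in\dist(A(s))}\ \inf_{b\in B(s)}\sca{p(s,\alpha,b)}{v}\,.
\]
The operator $\Phi$ is monotone, and nonexpansive in the supremum norm. The next lemma is standard.

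\begin{lemma}\label{lem:value}
If $v(\top)=1$ and $\Phi v\le v$, then $\val\le v$. Moreover, $\Phi\val=\val$.
\end{lemma}
\begin{proof}
Fix $\sigma$ and $\eta>0$. If $\sigma$ plays $\alpha$ at stage~$n$ in state~$t$, let Min choose $b$ with $\sca{p(t,\alpha,b)}{v}\le v(t)+\eta2^{-n-1}$. Then $\Prob(X_n=\top)\le\Exp(v(X_n))\le v(X_0)+\eta$ for all~$n$. This proves the first claim.

Max can play any $\alpha$ and continue almost optimally, so $\Phi\val\le\val$. By monotonicity the first claim applies to $v=\Phi\val$, which gives equality. \qed
\end{proof}

\section{Gifts and Supports}

The \emph{gift function} of a mixed action $\alpha$ at~$s$ is the element of $\Aff(B(s))$ given by
\[
g_{s,\alpha}(b)\ =\ \sca{p(s,\alpha,b)}{\val}-\val(s)\,.
\]
By Lemma~\ref{lem:value},
\begin{equation}\label{eq:inf}
\inf_{b\in B(s)}g_{s,\alpha}(b)\ \le\ 0\qquad\text{for all $s$ and $\alpha$.}
\end{equation}
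Following~\cite{KMST}, we call $\alpha$ \emph{optimality-preserving} if $g_{s,\alpha}\ge0$ and $p(s,\alpha,b)(S_1)=0$ for all $b\in Z(g_{s,\alpha})$. The next observation is also used there.

\begin{lemma}\label{lem:cont}
Let $\sigma$ be optimal from~$s$, with first mixed action~$\alpha$. Then $\alpha$ is optimality-preserving. If $g_{s,\alpha}(b)=0$ and $\alpha(a)\,p(s,a,b)(t)>0$, then the continuation of~$\sigma$ after $(s,a,b)$ is optimal from~$t$.
\end{lemma}
\begin{proof}
Let $c(a,b,t)\le\val(t)$ be the guarantee of this continuation. Min can play any~$b$, followed by an almost best response. Hence
\[
\val(s)\ \le\ \sum_{a,t}\alpha(a)\,p(s,a,b)(t)\,c(a,b,t)\ \le\ \val(s)+g_{s,\alpha}(b)\,.
\]
So $g_{s,\alpha}(b)\ge0$, and $g_{s,\alpha}(b)=0$ forces $c(a,b,t)=\val(t)$ in all terms of positive weight. \qed
\end{proof}

We shrink supports with the following forms of Carath\'eodory's theorem. See~\cite{Rockafellar} for the facts about convex sets that we use.

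\begin{lemma}\label{lem:cara}
Let $(y_a)_{a\in A}$ be a bounded family in a real vector space of finite dimension~$k$. Let $\alpha\in\dist(A)$ and $y=\sum_a\alpha(a)y_a$.
\begin{enumerate}
\item[(a)] The vector $y$ is a nonnegative combination of linearly independent vectors $y_a$ with $a\in\supp\alpha$.
\item[(b)] For each vector $e\ne0$ there is $c\ge0$ such that $y+ce$ is a convex combination of at most $k$ vectors $y_a$ with $a\in\supp\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
The point $y$ lies in the convex hull of $\{y_a\mid a\in\supp\alpha\}$. Otherwise some linear functional $\ell$ would satisfy $\ell(y_a)\ge\ell(y)$ for all these~$a$, strictly for one of them, and averaging would give a contradiction. So $y$ lies in a polytope~$Q$ spanned by finitely many of these vectors. Now (a) is Carath\'eodory's theorem for cones.

For (b), take the largest $c$ with $y+ce\in Q$. This point is not in the interior of~$Q$. It therefore lies in a face of dimension at most $k-1$, to which we apply Carath\'eodory's theorem. \qed
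\end{proof}

\begin{lemma}\label{lem:rank}
If $g_{s,\alpha}\ge0$, then the functions $g_{s,a}$ with $a\in\supp\alpha$ span a space of dimension at most $\dim B(s)$.
\end{lemma}
\begin{proof}
Otherwise they span $\Aff(B(s))$, so a finite combination $\sum_a c(a)g_{s,a}$ of them is the constant~$1$. For small $\eta>0$ the vector $\alpha+\eta c$ is nonnegative, and $\sum_a(\alpha+\eta c)(a)\,g_{s,a}\ge\eta$. After normalization this contradicts~\eqref{eq:inf}. \qed
\end{proof}

\section{Benign Action Sets}

\begin{definition}
A nonempty bounded set $B\subseteq\R^k$ is \emph{benign} if for all nonnegative $g,r\in\Aff(B)$ with $Z(g)\subseteq Z(r)$ there is $c>0$ such that $r\le cg$.
\end{definition}

In our application $g$ is a gift function and $r$ is the risk of entering~$S_1$. The condition says that if every risk comes with some gift, then it comes with a proportional gift.

For compact sets the condition has a geometric meaning. After passing to the affine hull and translating, we may assume that the origin is in the interior of the convex hull~$K$. The \emph{polar} of $K$ is $K^\circ=\{y\mid x\cdot y\le1\text{ for all }x\in K\}$. A nonempty face of a convex set is \emph{exposed} if it is the set of minimizers of a linear functional.

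\begin{proposition}\label{prop:polar}
Let $B$ be compact, and suppose that its convex hull $K$ has the origin in its interior. Then $B$ is benign if and only if all nonempty faces of $K^\circ$ are exposed.
\end{proposition}
\begin{proof}
Let $C=\{f\in\Aff(B)\mid f\ge0\}$. The nonzero elements of $C$ are the positive multiples of the functions $x\mapsto1-x\cdot y$ with $y\in K^\circ$. So $C$ is a cone with base~$K^\circ$, and we may consider the faces of $C$ instead. The smallest face containing $g\in C$ is
\[
F(g)\ =\ \{r\in C\mid r\le cg\text{ for some }c>0\}\,.
\]
Every nonempty face equals $F(g)$ for any $g$ in its relative interior.

Since $K$ is compact, the cone generated by the evaluations at points of~$B$ is closed. By the bipolar theorem it consists of all linear functionals that are nonnegative on~$C$. Thus the exposed faces of~$C$ are the sets of all $r\in C$ that vanish on a given finite subset of~$B$. Some finite subset of $Z(g)$ has the same affine hull as~$Z(g)$. So the smallest exposed face containing $g$ is
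\[
F'(g)\ =\ \{r\in C\mid Z(g)\subseteq Z(r)\}\,.
\]
Hence all faces are exposed if and only if $F'(g)=F(g)$ for all $g\in C$. This says that $B$ is benign. \qed
\end{proof}

\begin{example}\label{ex:benign}
Finite sets are clearly benign. So are the following sets. In each case let $g,r\ge0$ with $Z(g)\subseteq Z(r)$; we may assume $g\neq0$.
\begin{enumerate}
\item Every convex body with a unique supporting hyperplane at each boundary point, such as a Euclidean ball. Either $g$ has a positive minimum, or $g$ and $r$ vanish at a common boundary point, and then $r$ is a multiple of~$g$.
\item The set of $n\times n$ density matrices, i.e., positive semidefinite matrices of trace~$1$. Here $g(X)=\operatorname{tr}(GX)$ and $r(X)=\operatorname{tr}(RX)$ with $G,R$ positive semidefinite and $\ker G\subseteq\ker R$. So $cG-R$ is positive semidefinite for large~$c$.
\item The countable set $\{(x,x^2)\mid x=0,\pm1,\pm\frac12,\pm\frac13,\ldots\}$. If $g(0,0)>0$, then the positive values of $g$ are bounded away from~$0$. Otherwise $g$ and $r$ vanish at the origin. As $x$ takes both signs near~$0$, both are then multiples of~$x^2$.
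\end{enumerate}
Subsets of benign sets need not be benign. For the part of the last set with $x\ge0$, take $g=x^2$ and $r=x$. The same pair works for the arc $\{(x,x^2)\mid 0\le x\le1\}$. For the half-disc $\{(x,y)\mid x^2+y^2\le1,\ y\ge0\}$, take $g=1-x$ and $r=y$. \qed
\end{example}

\section{Optimal Reachability Without Memory}\label{sec:min}

This section shows that the benign sets are exactly those that can replace the finite ones in~\cite[Theorem~9]{KMST}.

\begin{theorem}\label{thm:min}\
\begin{enumerate}
\item[(a)] Let $B\subseteq\R^k$ be nonempty, bounded and not benign. There is a four-state game with a state $s$ from which Max has an optimal strategy, but none that uses only a step counter and finite private memory. In this game $B(s)=B$, and all other action sets have at most two elements.
\item[(b)] Suppose that $S$ is finite and all Min action sets are benign. Then for each $\eps>0$ there is a memoryless Max strategy that is optimal from all states in~$S_0$ and $\eps$-optimal from all states in~$S_1$.
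\end{enumerate}
\end{theorem}

The lower bound follows the pattern of \cite[Example~10]{KMST}. It uses the \emph{snowball game}, which has one non-absorbing state~$t$. There Max hides or runs, and Min waits or throws. The pair (hide, wait) stays in~$t$, the pair (run, throw) leads to~$\bot$, and the other two pairs lead to~$\top$. We have $\val(t)=1$, and Max has no optimal strategy from~$t$ \cite[Example~4]{KMST}.

\begin{proof}[of Theorem~\ref{thm:min}(a)]
Choose nonnegative $g,r\in\Aff(B)$ with $Z(g)\subseteq Z(r)$ such that $r\le cg$ fails for every~$c$. Scale them so that $g,r\le\frac12$. Since $r$ is bounded, $\inf g=0$.

Add a state $s$ to the snowball game. At~$s$, Max has one action, and Min's action $b\in B$ leads to the other states with the following probabilities.
\[
\begin{array}{c|c|c}
t&\top&\bot\\ \hline
\ r(b)\ &\ \frac12+g(b)-r(b)\ &\ \frac12-g(b)\
\end{array}
\]
Then $\val(s)=\frac12+\inf g=\frac12$. If the play enters~$t$ after~$b$, then $r(b)>0$ and hence $g(b)>0$. So Max can continue with a $g(b)$-optimal strategy. In total he obtains at least $\frac12+g(b)-r(b)g(b)\ge\frac12$, which is optimal.

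Now consider a strategy with a step counter and $\ell$ modes. Let $\sigma_j$ be the strategy that it plays from~$t$ when it is in mode~$j$ at stage~$1$. None of $\sigma_1,\ldots,\sigma_\ell$ is optimal. So there are $\eta>0$ and Min strategies $\pi_j$ with $\Prob_{t,\sigma_j,\pi_j}(\Reach)\le1-\eta$ for all~$j$. Choose $b$ with $r(b)>(\ell/\eta)\,g(b)$. Given that $b$ is played and $t$ is entered, some mode~$j$ has probability at least $1/\ell$ at stage~$1$. If Min plays $b$ and then~$\pi_j$, Max obtains at most $\frac12+g(b)-r(b)\eta/\ell<\frac12$. \qed
\end{proof}

We turn to part~(b) and assume for the rest of the section that $S$ is finite. As in~\cite{KMST}, we first choose mixed actions on~$S_0$ that make progress. Then we choose mixed actions on~$S_1$ whose losses are covered by Min's gifts. Since gifts may now be arbitrarily small, we cannot argue that Min makes only finitely many. Instead we count every move to a state of higher value as progress, and we compare each gift with the probability of entering~$S_1$.

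Let $N=\{s\in S_0\setminus\{\top\}\mid\val(s)>0\}$. Given an enumeration $t_1,t_2,\ldots$ of~$N$, put
\[
E_i\ =\ \{\top,t_1,\ldots,t_{i-1}\}\ \cup\ \{t\in S\mid\val(t)>\val(t_i)\}\,.
\]
A mixed action $\alpha$ at $t_i$ is \emph{progressive} if it is optimality-preserving and satisfies $p(t_i,\alpha,b)(E_i)>0$ for all $b\in B(t_i)$.

\begin{lemma}\label{lem:order}
The set $N$ can be enumerated so that every $t_i$ has a progressive mixed action.
\end{lemma}
\begin{proof}
Suppose that $t_1,\ldots,t_{i-1}$ have been chosen and that some state of~$N$ remains. Let $u>0$ be its value, and let $U$ be the set of all remaining states of~$N$ with value~$u$. All choices $t_i\in U$ give the same set~$E_i$. Assume that none of them works.

Then for every $s\in U$ and every optimality-preserving $\alpha$ there is $b$ with $p(s,\alpha,b)(E_i)=0$. All states in the support of $p(s,\alpha,b)$ have value at most~$u$. Since $g_{s,\alpha}(b)\ge0$, they all have value~$u$, and $g_{s,\alpha}(b)=0$. So they lie in $S_0\setminus E_i$, and hence in~$U$.

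Take an optimal strategy from a state in~$U$. By Lemma~\ref{lem:cont}, Min can answer it with such actions~$b$ forever. The play then never leaves~$U$, which contradicts $u>0$. \qed
\end{proof}

We fix such an enumeration. The next lemma is a variant of Everett's approximation of the value~\cite{Everett}. The factor $1-\lambda$ in its proof plays the role of the leaks in~\cite{KMST}.

\begin{lemma}\label{lem:leak}
For each $\eta>0$ there are $\gamma>0$, a function $v:S\to[0,1]$, and mixed actions $\alpha_s$ for $s\in S_1$, with the following properties. We have $v=\val$ on~$S_0$ and $v\ge\val-\eta$ on~$S_1$. For all $s\in S_1$ and $b\in B(s)$,
\[
\sca{p(s,\alpha_s,b)}{v}\ \ge\ v(s)+\gamma\qquad\text{and}\qquad|\supp\alpha_s|\ \le\ \dim B(s)+1\,.
\]
\end{lemma}
\begin{proof}
For $0<\lambda<1$, let $\Phi_\lambda v$ equal $\val$ on~$S_0$ and $(1-\lambda)\Phi v$ on~$S_1$. This is a monotone map on the complete lattice of functions $0\le v\le\val$. Let $v_\lambda$ be its least fixed point. As $\lambda$ decreases to~$0$, the functions $v_\lambda$ increase to a limit $v_0\le\val$. The convergence is uniform because $S$ is finite, so $\Phi v_0=v_0$ on~$S_1$. On~$S_0$ we have $\Phi v_0\le\Phi\val=\val=v_0$. Hence $v_0=\val$ by Lemma~\ref{lem:value}.

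Choose $\lambda$ so small that $v=v_\lambda$ is positive and at least $\val-\eta$ on~$S_1$. Then $\Phi v=v/(1-\lambda)>v$ on~$S_1$. This yields $\gamma$ and mixed actions satisfying the first inequality. To bound their supports, apply Lemma~\ref{lem:cara}(b) to the functions $\sca{p(s,a,\cdot)}{v}\in\Aff(B(s))$, with $e$ the constant~$1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:min}(b)]
Choose any progressive mixed action $\alpha_s$ at each $s=t_i\in N$. We use twice that $B(s)$ is benign. The function $p(s,\alpha_s,\cdot)(E_i)$ has no zeros, so a multiple of it dominates the constant~$1$. The function $p(s,\alpha_s,\cdot)(S_1)$ vanishes on $Z(g_{s,\alpha_s})$, so a multiple of $g_{s,\alpha_s}$ dominates it. Thus there is $\delta>0$ such that for all $s=t_i\in N$ and $b\in B(s)$,
\begin{equation}\label{eq:delta}
p(s,\alpha_s,b)(E_i)\ \ge\ \delta\qquad\text{and}\qquad g_{s,\alpha_s}(b)\ \ge\ \delta\cdot p(s,\alpha_s,b)(S_1)\,.
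\end{equation}
Apply Lemma~\ref{lem:leak} with $\eta=\min\{\delta,\eps\}$. Let $\sigma$ be the memoryless strategy that plays $\alpha_s$ on $N\cup S_1$ and some pure action elsewhere. For $s\in N$ and $b\in B(s)$,
\[
\sca{p(s,\sigma(s),b)}{v}\ \ge\ \val(s)+g_{s,\alpha_s}(b)-\eta\cdot p(s,\alpha_s,b)(S_1)\ \ge\ v(s)\,.
\]
The inequality $\sca{p(s,\sigma(s),b)}{v}\ge v(s)$ is trivial at $\top$ and at states of value~$0$, and it holds with slack $\gamma$ on~$S_1$.

Fix a start state and a Min strategy. Then $v(X_n)$ is a submartingale with values in $[0,1]$. It converges almost surely, and the expected number of visits to $S_1$ is at most~$1/\gamma$. Let $I$ be the set of states visited infinitely often. Almost surely $I\subseteq S_0$ and $\val$ is constant on~$I$. By~\eqref{eq:delta} and the conditional Borel--Cantelli lemma, almost surely $t_i\in I$ implies $E_i\cap I\ne\emptyset$.

These properties imply $I\cap N=\emptyset$. Indeed, if $i$ were the least index with $t_i\in I$, then $I$ would contain neither the absorbing state~$\top$, nor an earlier~$t_j$, nor a state of higher value. So almost every play reaches $\top$ or eventually stays among states of value~$0$. Therefore
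\[
\Prob(\Reach)\ =\ \Exp\big(\lim_n v(X_n)\big)\ \ge\ v(X_0)\,.
\]
Since $v=\val$ on $S_0$ and $v\ge\val-\eps$ on~$S_1$, the strategy $\sigma$ is as required. \qed
\end{proof}

If optimal strategies exist from \emph{all} states, as in~\cite{FPS}, then the exact condition is weaker. In particular, all compact sets satisfy it.

\begin{proposition}\label{prop:all}
Suppose that $S=S_0$ is finite and every affine function attains its minimum on each~$B(s)$. Then Max has a memoryless strategy that is optimal from all states.

Conversely, suppose that some affine function has no minimum on the nonempty bounded set~$B$. Then this conclusion fails in a four-state game with $S=S_0$, in which one Min action set is $B$ and all other action sets have at most two elements.
\end{proposition}
\begin{proof}
The proof above needs benign sets only for~\eqref{eq:delta}. The first inequality there follows if minima are attained. The second is trivial if $S_1=\emptyset$.

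For the converse, take $g\in\Aff(B)$ with $0<g\le1$ and $\inf g=0$. At a state~$s$, Min's action $b\in B$ leads to $\top$ with probability $g(b)$, and otherwise to the snowball state~$t$. Modify the snowball game so that (hide, wait) leads to~$s$, and replace its two transitions to $\top$ by a fair coin toss between $\top$ and~$\bot$.

Always running with probability $\eta>0$ guarantees at least $(1-\eta)/2$. Min can throw at~$t$ and make $g$ small at~$s$, so $\val(s)=\val(t)=\frac12$. From~$s$, Max can observe Min's first action $b$ and use $\eta=g(b)$. This yields at least $g(b)+(1-g(b))^2/2\ge\frac12$. From~$t$ he can hide once and then do the same. Thus $S=S_0$.

A memoryless strategy that runs with positive probability obtains less than~$\frac12$ from~$t$ against a throw. Against the strategy that always hides, Min waits and chooses actions $b_1,b_2,\ldots$ at~$s$ with $\sum_n g(b_n)<\frac12$. \qed
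\end{proof}

\section{Width in Finite Games}

We now ask how many actions Max has to mix.

\begin{theorem}\label{thm:finite}\
\begin{enumerate}
\item[(a)] For every $m\ge2$ there is a three-state game with deterministic transitions and $m$ Min actions in which Max has an optimal strategy from the non-absorbing state, and every such strategy has width at least $2m-2$.
\item[(b)] Suppose that $S$ is finite and all Min action sets are benign. The memoryless strategy $\sigma$ in Theorem~\ref{thm:min}(b) can be chosen with $|\supp\sigma(s)|\le\max\{1,2\dim B(s)\}$ for all~$s$. In particular, if Min has at most $m\ge2$ actions per state, then width $2m-2$ suffices.
\end{enumerate}
\end{theorem}

The following example proves part~(a).

\begin{example}\label{ex:finite}
The states are $s,\top,\bot$. At~$s$, Min has the actions $0,\ldots,m-1$, and Max has the actions $a_i^+$ and $a_i^-$ for $1\le i\le m-1$. The successor state is given by this table.
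\[
\begin{array}{c|ccc}
&\ b=0\ &\ b=i\ &\ b\notin\{0,i\}\ \\ \hline
a_i^+&\bot&\top&s\\
a_i^-&\top&\bot&s
\end{array}
\]
If either player always mixes uniformly, then the play is absorbed almost surely, and $\top$ and $\bot$ are equally likely. So $\val(s)=\frac12$, and uniform play is optimal for Max.

For every mixed action $\alpha$ we have
\[
g_{s,\alpha}(i)=\tfrac12\big(\alpha(a_i^+)-\alpha(a_i^-)\big)\quad\text{for }i\ge1,\qquad g_{s,\alpha}(0)=-\sum_{i\ge1}g_{s,\alpha}(i)\,.
\]
An optimality-preserving $\alpha$ therefore has $g_{s,\alpha}=0$ and $\alpha(a_i^+)=\alpha(a_i^-)$ for all~$i$. If it omits an action, it omits both $a_i^+$ and $a_i^-$ for some~$i$. Then Min's action $i$ keeps the play in~$s$ without a gift. By Lemma~\ref{lem:cont}, Min could in this way hold an optimal strategy of width less than $2m-2$ in $s$ forever. So no such strategy exists. \qed
\end{example}

The proof of Theorem~\ref{thm:min}(b) works for any choice of progressive mixed actions. Outside~$N$ it uses supports of size at most $\dim B(s)+1\le\max\{1,2\dim B(s)\}$. So part~(b) follows from the next lemma.

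\begin{lemma}\label{lem:sparse}
Let $s=t_i\in N$ and $d=\dim B(s)$. Then $s$ has a progressive mixed action whose support has at most $\max\{1,2d\}$ elements.
\end{lemma}
\begin{proof}
Let $\alpha$ be progressive at~$s$, and let $A_0=\supp\alpha$. For $a\in A_0$ write $g_a=g_{s,a}$ and $f_a=p(s,a,\cdot)(E_i)$. Since $E_i$ contains all states of higher value than~$s$,
\begin{equation}\label{eq:fg}
f_a\ \ge\ \max\{0,g_a\}\,.
\end{equation}
For summable $x:A_0\to\R$ put $g_x=\sum_a x(a)g_a$ and $f_x=\sum_a x(a)f_a$. Call $x$ a \emph{weight} if it is nonnegative and finitely supported. It suffices to find a weight $y$ with at most $\max\{1,2d\}$ nonzero entries such that
\begin{equation}\label{eq:goal}
g_y\ge0,\qquad Z(g_y)\subseteq Z(g_\alpha),\qquad f_y>0\,.
\end{equation}
Indeed, no action in $A_0$ can lead to $S_1$ against an action in $Z(g_\alpha)$. So the normalization of $y$ is progressive.

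Let $W$ be the span of the $g_a$ with $a\in A_0$. By Lemma~\ref{lem:rank}, $\dim W\le d$. For a weight~$x$, let $W_x$ be the span of the $g_a$ with $a\in\supp x$, and let $\nu(x)=|\supp x|-\dim W_x$. Call $x$ a \emph{core} if $g_x\ge0$ and $g_\alpha\in\{0,g_x\}$. A core satisfies $Z(g_x)\subseteq Z(g_\alpha)$ and $g_\alpha\in W_x$.

\medskip\noindent\emph{Extending a core.}
We claim that for every core $x$ there is a weight $y$ with~\eqref{eq:goal} and
\begin{equation}\label{eq:count}
|\supp y|\ \le\ \dim W+\nu(x)+\dim Z(f_x)+1\,.
\end{equation}
We first build a set $P\subseteq A_0$, starting from $P=\emptyset$. While $f_x$ and the $f_a$ with $a\in P$ have a common zero~$b$, add an action $a$ with $f_a(b)>0$. One exists because $f_\alpha(b)>0$. Each addition lowers the dimension of the common zero set, so at the end $|P|\le\dim Z(f_x)+1$. Let $\alpha_P$ agree with $\alpha$ on~$P$ and vanish elsewhere. Then $f_x+f_{\alpha_P}>0$.

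Apply Lemma~\ref{lem:cara}(a) in the quotient space $W/W_x$ to the normalization of $\alpha-\alpha_P$. This gives a weight $z$ with $|\supp z|\le\dim W-\dim W_x$ and $g_z\equiv g_\alpha-g_{\alpha_P}$ modulo~$W_x$. (If $\alpha=\alpha_P$, take $z=0$.) Since $g_\alpha\in W_x$, we have $g_z+g_{\alpha_P}=g_w$ for some real vector $w$ supported in $\supp x$. Choose $M\ge1$ with $Mx-w\ge x$ and put
\[
y\ =\ (Mx-w)+z+\alpha_P\,.
\]
Then $g_y=Mg_x$ and $f_y\ge f_x+f_{\alpha_P}>0$, which gives~\eqref{eq:goal}. Adding the sizes of the three supports gives~\eqref{eq:count}.

\medskip\noindent\emph{Choosing a core.}
If $W=\{0\}$, then $x=0$ is a core, and \eqref{eq:count} gives the bound $d+1\le\max\{1,2d\}$. So let $W\neq\{0\}$. It remains to find a core with
\[
\nu(x)+\dim Z(f_x)\ \le\ d-1\,.
\]
Let $G$ be the cone of all $g_x$ for weights~$x$. By Lemma~\ref{lem:cara}(a), $g_\alpha\in G$.

Suppose first that $G$ contains a nonzero function $h\ge0$. If $g_\alpha\ne0$, choose $h=g_\alpha$. By Lemma~\ref{lem:cara}(a), $h=g_x$ for a weight $x$ with $\nu(x)=0$. This weight is a core. By~\eqref{eq:fg} we have $f_x\ge h$. So $f_x\ne0$, and $\dim Z(f_x)\le d-1$.

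Suppose now that $G$ contains no such function. Then $g_\alpha=0$. Choose $a\in A_0$ with $g_a\ne0$. The function $-g_a$ is a positive multiple of an average of the $g_{a'}$ with $a'\ne a$. By Lemma~\ref{lem:cara}(a), $-g_a=g_{x'}$ for a weight $x'$ with $x'(a)=0$ and $\nu(x')=0$. Obtain $x$ from $x'$ by giving $a$ weight~$1$. Then $g_x=0$, so $x$ is a core, and $\nu(x)=1$. By~\eqref{eq:fg},
\[
f_x\ =\ f_a+f_{x'}\ \ge\ \max\{g_a,g_{x'}\}\ =\ |g_a|\,.
\]
Thus $f_x\neq0$, and $g_a$ vanishes on $Z(f_x)$. Both $g_a$ and $-g_a$ lie in~$G$, so $g_a$ takes both signs and is not a multiple of $f_x\ge0$. Hence two linearly independent elements of $\Aff(B(s))$ vanish on $Z(f_x)$, and $\dim Z(f_x)\le d-2$. \qed
\end{proof}

\section{Width in Countable Games}

In Lemma~\ref{lem:sparse}, any chance of moving to a higher value counts as progress. On an infinite state space these chances can have a finite sum along a play. This costs Max exactly one more action.

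\begin{theorem}\label{thm:countable}\
\begin{enumerate}
\item[(a)] For every $m\ge2$ there is a countable game with at most $m$ Min actions per state in which Max has an optimal strategy from every state, and every optimal strategy from the initial state has width at least $2m-1$.
\item[(b)] Suppose that $S$ is countable and Min has at most $m$ actions per state. From every state, Max has $\eps$-optimal strategies of width at most~$m$ for all $\eps>0$. From every state in~$S_0$, he has an optimal strategy of width at most $2m-1$.
\end{enumerate}
\end{theorem}

The optimal strategies in~(b) use memory, which cannot be avoided in general \cite[Example~11]{KMST}. The next example proves part~(a).

\begin{example}\label{ex:countable}
The states are $s_0,s_1,\ldots$ and $\top,\bot$, and $s_0$ is initial. At~$s_n$, Min has the actions $0,\ldots,m-1$, and Max has the $2m-1$ actions $a_1,\ldots,a_{m-1},c_0,\ldots,c_{m-1}$. We say that $a_i$ \emph{guesses}~$i$ and that every $c_j$ guesses~$0$. Let $\eta_n=2^{-n-2}$, and let $b$ be Min's action at~$s_n$.
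\begin{itemize}
\item With probability $\eta_n$ the guess is checked. The play moves to $\top$ if the guess is~$b$, and to $\bot$ otherwise.
\item If the guess is not checked and Max played~$c_b$, the play moves to $\top$ with probability $1/m$, and to $\bot$ otherwise.
\item In all other cases the play moves to $s_{n+1}$.
\end{itemize}
If Min mixes uniformly, then at each stage a fraction $1/m$ of the absorbed probability mass goes to~$\top$. The same is true if Max plays each $a_i$ with probability $1/m$ and each $c_j$ with probability $1/m^2$. In that case the play is also absorbed almost surely. So $\val(s_n)=1/m$ for all~$n$, and this Max strategy is optimal everywhere.

If $\alpha$ guesses $b$ with probability $q(b)$, then $g_{s_n,\alpha}(b)=\eta_n(q(b)-1/m)$. An optimality-preserving $\alpha$ must therefore guess uniformly. So it uses all of $a_1,\ldots,a_{m-1}$, and its gift function is zero. By Lemma~\ref{lem:cont}, an optimal strategy plays only such mixed actions before absorption.

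If its width were at most $2m-2$, it would omit some $c_j$ at every stage. Min could answer with~$j$, so that the play is absorbed only when a guess is checked. Max would obtain at most $\sum_n\eta_n/m=1/(2m)$, a contradiction. \qed
\end{example}

\begin{proof}[of Theorem~\ref{thm:countable}(b)]
Let $\mathbf 1_\top$ be the indicator function of~$\top$, and let $\val_n=\Phi^n\mathbf 1_\top$. Since Min's action sets are finite, $\val_n$ converges pointwise to $\val$ \cite[Lemma~8]{KMST}. Given $s$ and~$\eps$, choose $n\ge1$ with $\val_n(s)\ge\val(s)-\eps/2$. With $j$ stages left, Max plays a mixed action within $\eps/(2n)$ of the supremum in $\Phi\val_{j-1}$. By Lemma~\ref{lem:cara}(b), with $e$ the constant~$1$, it needs at most $m$ actions. After $n$ stages he plays pure actions. This strategy is $\eps$-optimal from~$s$.

We turn to optimal strategies. For $s\in S_0$ let $O(s)$ be the set of optimality-preserving mixed actions. It is nonempty by Lemma~\ref{lem:cont}. For $\alpha\in O(s)$ the set $Z(g_{s,\alpha})$ is nonempty, by~\eqref{eq:inf} and the finiteness of~$B(s)$. Define functions $w_n$ that vanish on~$S_1$ and satisfy, for $s\in S_0$,
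\begin{equation}\label{eq:w}
\begin{aligned}
w_0(s)\ &=\ \val(s)-\mathbf 1_\top(s)\,,\\
w_{n+1}(s)\ &=\ \inf_{\alpha\in O(s)}\ \max_{b\in Z(g_{s,\alpha})}\sca{p(s,\alpha,b)}{w_n}\,.
\end{aligned}
\end{equation}
Informally, $w_n$ is the part of the value that Min can withhold for $n$ stages without making a gift.

\medskip\noindent\emph{The functions $w_n$ tend to zero.}
We have $0\le w_1\le w_0\le\val$, so by monotonicity the $w_n$ decrease to a limit $w\ge0$. The maximum in~\eqref{eq:w} is over a finite set. Passing to the limit, we find for each $s\in S_0$ and $\alpha\in O(s)$ an action $b\in Z(g_{s,\alpha})$ with $\sca{p(s,\alpha,b)}{w}\ge w(s)$.

By Lemma~\ref{lem:cont}, Min can answer an optimal strategy from $s\in S_0$ with such actions forever. Then $(\val-w)(X_n)$ is a nonnegative supermartingale that equals $1$ at~$\top$. Hence $\val(s)\le\Prob(\Reach)\le\val(s)-w(s)$, and $w=0$.

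\medskip\noindent\emph{Small supports suffice in~\eqref{eq:w}.}
Let $\alpha\in O(s)$, and let $W$ be the span of the $g_{s,a}$ with $a\in\supp\alpha$. For these~$a$, the pairs
\[
\big(g_{s,a},\ \sca{p(s,a,\cdot)}{w_n}\big)
\]
lie in $W\times\R^{B(s)}$. By Lemma~\ref{lem:rank} this space has dimension at most $(m-1)+m$. Lemma~\ref{lem:cara}(b) with $e=(0,-1)$ gives a mixed action $\alpha'$ on at most $2m-1$ elements of $\supp\alpha$ such that
\[
g_{s,\alpha'}=g_{s,\alpha}\qquad\text{and}\qquad\sca{p(s,\alpha',\cdot)}{w_n}\le\sca{p(s,\alpha,\cdot)}{w_n}\,.
\]
In particular $\alpha'\in O(s)$. So the infimum in~\eqref{eq:w} may be restricted to supports of size at most $2m-1$.

\medskip\noindent\emph{The strategy.}
From $s\in S_0$, Max plays in phases $k=1,2,\ldots$. If phase $k$ starts in state~$t$, it lasts $n\ge1$ stages, where $w_n(t)\le1/k$. With $j$ stages left, Max plays an optimality-preserving mixed action on at most $2m-1$ actions that is within $1/(kn)$ of the infimum defining~$w_j$. As long as all gifts are zero, the play stays in~$S_0$. As soon as Min plays an action with a gift $\gamma>0$, Max abandons the phases. From the next state on he follows a $\gamma$-optimal strategy of width at most~$m$.

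Fix a Min strategy, and let $\tau\le\infty$ be the stage of the first positive gift. If $\tau$ is finite, then, given the history up to $\tau$ and Min's action at~$\tau$, the target is reached with probability at least $(\val(X_\tau)+\gamma)-\gamma=\val(X_\tau)$.

The process $Y_n=\val(X_{\min\{n,\tau\}})$ is a bounded martingale: an action without a gift preserves its expectation, and the first positive gift freezes it. Let $T_k$ be the time at which phase $k$ is completed, or $\tau+1$ if that is earlier. This is a finite stopping time. By the choice of the mixed actions in phase~$k$,
\[
\Exp\big(w_0(X_{T_k})\,;\,\tau\ge T_k\big)\ \le\ 2/k\,.
\]
Optional stopping now gives
\begin{align*}
\val(s)\ =\ \Exp(Y_{T_k})\ &\le\ \Exp\big(\val(X_\tau)\,;\,\tau<T_k\big)+\Prob\big(X_{T_k}=\top,\ \tau\ge T_k\big)+2/k\\
&\le\ \Prob(\Reach)+2/k\,.
\end{align*}
As $k$ is arbitrary, the strategy is optimal from~$s$. \qed
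\end{proof}

For $\eps<1/m$, the width $m$ for $\eps$-optimal strategies cannot be lowered either. This is shown by the one-round game in which Max wins by guessing Min's action.

\section{Conclusion and Related Work}

On finite state spaces, memoryless optimality does not require Min's gifts to be bounded away from zero. It is enough that progress is uniform and that each gift is proportional to the risk of entering a state without an optimal strategy. The benign sets are exactly the bounded finite-dimensional action sets for which $(*)$ holds in all finite-state games with affine transitions. An individual game with other action sets may of course still satisfy~$(*)$.

The closest earlier results are those of Bordais et al.~\cite{BBL} and Kiefer et al.~\cite{KMST}. From them we take the partition into $S_0$ and~$S_1$, and the idea of ranking the states of $S_0$ by progress. Before that, Flesch, Predtetchinski and Sudderth~\cite{FPS} proved for positive stochastic games that a maximizer who can play optimally from all states can do so with a stationary strategy. All three results assume finitely many states and finitely many Min actions. Theorem~\ref{thm:min} and Proposition~\ref{prop:all} show that, for reachability, the two kinds of statement have different limits. The half-disc is harmless for the statement of~\cite{FPS}, but not for~$(*)$.

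For $\eps$-optimality on finite state spaces, no condition on the shape of the action sets is needed~\cite{Everett}. On countable state spaces, infinite Min action sets can make a step counter and finite memory useless even for $\eps$-optimality~\cite{KMSTcountable}. Representing actions as points of a finite-dimensional set is classical for polynomial games~\cite{DKS}. Compact convex Min action sets also arise from $s$-rectangular robust Markov decision processes~\cite{GPV}.

The support bound $m$ for matrix games goes back to Shapley and Snow~\cite{ShapleySnow}. Finitely supported $\eps$-optimal memoryless strategies were obtained in~\cite{STT} for stopping games, and in \cite[Proposition~5]{KMST} for reachability. Exact optimality needs more actions because Max has to preserve the value and make progress at the same time. The number $2d$ in Lemma~\ref{lem:sparse} is familiar from Steinitz's theorem~\cite{Steinitz}: a set that positively spans $\R^d$ has a subset of at most $2d$ vectors that does so. The gift functions in Example~\ref{ex:finite} form the extremal configuration of that theorem, namely $d$ pairs of opposite vectors.

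We have shown that the bound $2d$ is attained when Min's actions are the vertices of a simplex. The least sufficient width for an arbitrary given benign set remains open.

\end{document}
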